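# Domains Times Classes: The Identifiability Threshold for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

When do labeled source domains determine the labels of an unlabeled target domain? We study this question in the model of Kong et al. (2022), in which $n_c$ invariant and $n_s$ changing latent variables pass through an unknown nonlinear mixing function. We first show that the existing guarantee relies on an assumption that no model satisfies, and that without it the target labels can be reversed with no effect on the data. We then determine how many sources are needed. Let $K$ be the number of classes and $n=n_c+n_s$. For generic analytic models with bounded latent variables, the least sufficient number of sources is within two of
$$\max\Big\{\frac{n_c}{K-1},\ \frac{n+1}{K}\Big\}.$$
For smooth models we determine it up to a factor of two and an additive constant. Above the threshold, the changing components, the invariant block and the target distribution are all identifiable, with arbitrary dependence inside each block. With enough classes, two sources are necessary and sufficient. For unbounded latent variables and informative labels we give an exact criterion, which three generic Gaussian sources satisfy in every dimension.

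## 1. Introduction

In multi-source unsupervised domain adaptation (UDA), a learner sees the joint law of features $\mathbf x$ and a label $\mathbf y$ in $m$ source domains. In the target domain it sees only the law of $\mathbf x$. The basic theoretical question is whether these observations determine the target law of $(\mathbf x,\mathbf y)$. If they do not, no amount of data can recover that law.

Kong et al. (2022) proposed a nonparametric model for this problem. The features are a nonlinear mixture of an invariant *content* and a *style* that each domain distorts coordinate by coordinate. Their argument has three stages. Sufficiently different domains, $2n_s+1$ of them, identify the style components. A "domain variability" assumption identifies the content block. The two conclusions together identify the target law. This suggests that the cost of adaptation depends on the number of variables that change.

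The first stage is sound. The assumption of the second stage, however, is never satisfied, which leaves the main question open. We answer it by using the source labels to identify the representation itself. Our contributions are as follows.

(1) We show that the remaining assumptions allow two models with the same data and opposite target labels (Theorem 1).

(2) For bounded latent variables, we prove nearly matching lower and upper bounds on the number of sources (Theorems 2 and 3). The product of domains and classes must be comparable to the *whole* latent dimension, including the invariant part. Few changing variables do not make adaptation possible, and many do not prevent it.

(3) For unbounded latent variables and informative labels, we characterize identifiability through the group generated by the source shifts (Theorem 4).

## 2. Related Work

Identification from changing distributions goes back to nonlinear ICA with auxiliary variables (Hyvärinen et al., 2019; Khemakhem et al., 2020). Among the successors of Kong et al. (2022), Li et al. (2023) identify the changing subspace from $n_s+1$ domains. They also count domain–label pairs, which makes theirs the closest precedent for our count. In their model the latent components are independent given both domain and label, so that each pair acts as an auxiliary value. Ng et al. (2025) allow dependent latent variables. They require $2n+|\mathcal M|+1$ domains, where $|\mathcal M|$ counts the edges of a Markov network, and finite-dimensional changes. These works give sufficient conditions. To our knowledge, matching bounds for the target law were not known.

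Domain variability is also assumed in later work on content and style (Xie et al., 2023; Shrestha and Fu, 2025; Timilsina et al., 2026). Our objection applies whenever the content has a density and is independent of the style.

Several of our ingredients have precedents. Measure-preserving maps are the classical obstruction to identifiability (Hyvärinen and Pajunen, 1999; Gulrajani and Hashimoto, 2022), and Buchholz et al. (2022) construct them as flows. Shrestha and Fu (2024) identify domain translations by matching several conditional laws. Ahuja et al. (2022) identify representations up to the maps that commute with a mechanism. Ahuja et al. (2023) use the geometry of the latent support, and Xu et al. (2026) treat dependent components under rescaling and linear mixing. Treating Taylor series first, and then removing a flat remainder by contraction, is a classical strategy in dynamics (Sternberg, 1957; Kopell, 1970).

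## 3. The Generating Process and the Identification Problem

Index the sources by $u=1,\dots,m$ and the target by $u=0$. Data are generated by
$$c\sim p_c,\qquad t\sim p_s,\qquad s=f_u(t),\qquad \mathbf x=g(c,s),\tag{1}$$
with $c$ and $t$ independent. These variables are the $\mathbf z_c,\tilde{\mathbf z}_s,\mathbf z_s$ of Kong et al. (2022). The label has $K\ge2$ classes, and its log-odds given $(c,t)$ are $F(c,t)\in\mathbb R^{K-1}$. We assume $n_s\ge1$ and write $z=(c,s)$ and $\varphi_u=f_u^{-1}$.

**Regularity.** The latent space is $I^n$, with $I=[0,1]$ for *bounded* models and $I=\mathbb R$ for *unbounded* ones. All functions are $C^\infty$ and all densities are positive, including on the boundary. The map $g$ is a diffeomorphism onto the data manifold $\mathcal X$. Each $f_u$ acts on each coordinate by an increasing diffeomorphism of $I$. The densities $p_c,p_s$ need not factorize. *Analytic* means real-analytic on a neighborhood of the domain.

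**Candidates.** A *candidate* is a model of the same form, with the same $\mathcal X$ and at most $n_s$ changing coordinates. It must reproduce the law of $(\mathbf x,\mathbf y)$ in every source and the law of $\mathbf x$ in the target. We mark its ingredients with hats. The *target law is identifiable* if every candidate also reproduces the target law of $(\mathbf x,\mathbf y)$. The model is *fully identifiable* if, in addition, every candidate satisfies
$$\hat c=h_c(c),\qquad \hat s_{\pi(i)}=h_i(s_i)\quad(i=1,\dots,n_s)$$
for a permutation $\pi$ and diffeomorphisms $h_c,h_i$.

**Generic models.** Start from any bounded model. Add a polynomial of degree at most $2m+1$ to each component of $F$. Add $x(1-x)P_{u,i}(x)$, with $\deg P_{u,i}\le2$, to each $\varphi_{u,i}(x)$. Leave $g,p_c,p_s$ unchanged. The coefficients for which all $\varphi'_{u,i}$ stay positive form an open neighborhood of zero. A property holds *generically* if, for every starting model, it holds for Lebesgue-almost all such coefficients.

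## 4. Identifiability of the Target Distribution

### 4.1 Sufficiently Changing Domains Are Not Enough

Kong et al. (2022) use four assumptions.

- **A1.** The latent densities are smooth and positive.
- **A2.** In each domain, all latent coordinates are independent.
- **A3.** Let $q_{u,i}$ be the log density of $s_i$ in domain $u$. For every $s$, some $2n_s+1$ of the vectors $\big(q'_{u,i}(s_i),q''_{u,i}(s_i)\big)_{i\le n_s}$, indexed by $u$, are affinely independent.
- **A4.** If a set has positive probability in every domain and is not of the form $B\times I^{n_s}$, then two domains give it different probabilities.

Their Theorem 1 states the following. Under A1–A3, any model that satisfies A1–A2, has the same block dimensions and matches the laws of $\mathbf x$ recovers $s$ up to a permutation and coordinate-wise invertible maps. Their conclusions about the content and the target use A4.

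**Theorem 1.**

*(a) If $n_c\ge1$, no model of the form (1) satisfies A4, whatever the number of domains.*

*(b) Let $K=2$, $m\ge2n_s$, $n_c\ge m+1$ and $\varepsilon>0$. There are two unbounded analytic models that satisfy A1–A3 and have the same observed laws. Each has target Bayes error below $\varepsilon$, but the two target errors of every classifier sum to one.*

The proof is in Appendix A.1.

### 4.2 The Number of Sources That Is Necessary

The failure is not confined to special examples.

**Theorem 2.** *Consider bounded models, and assume one of the following:*

- *(Too few domain–class pairs)* $\ m(K-1)+\min\{m,n_s\}\le n-2$;
- *(Single source)* $\ m=1$ *and* $n\ge3$.

*Then, generically, some candidate has the wrong target law. It has the true $p_c,p_s$ and $f_u$, and it is analytic if the true model is.*

The proof is in Appendix A.2. In particular, even with a single changing variable, one needs $m(K-1)\ge n_c-1$.

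### 4.3 The Number of Sources That Is Sufficient

We now state the main result. Put
$$\mu=\max\Big\{\frac{n_c}{K-1},\frac{n+1}{K}\Big\},\qquad \mu^+=\max\Big\{\frac{n}{K-1},\frac{n+n_s+1}{K}\Big\}.$$

**Theorem 3.** *Consider bounded models with $m\ge2$, and assume one of the following:*

- *(a) (Analytic mixing) The true and candidate mixing functions are analytic, and $m-1\ge\mu$.*
- *(b) (Smooth mixing) $\max\{m-2,1\}\ge\mu^+$.*

*Then, generically, the model is fully identifiable. The exceptional set does not depend on the target shift $f_0$.*

The proof is in Appendices A.3 and A.4. The count has a simple interpretation. Each source supplies $K$ functions of $\mathbf x$, one density per class. One source is spent on the unknown law of $(c,t,\mathbf y)$. The other $(m-1)K$ functions must determine $n$ coordinates and one Jacobian. Ratios of marginal densities carry no information on the content, which explains the term with $K-1$.

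The difficulty is that these equations are not local, since each domain evaluates the unknown label mechanism at a different point. We first solve them to infinite order at a corner of the latent space. Monotonicity then lets us order the evaluation points and propagate uniqueness across the space, one coordinate at a time.

**Corollary 1.** *For bounded models, let $m^*$ be the least $m$ for which the target law is generically identifiable.*

- *In the analytic class, $|m^*-\mu|<2$.*
- *In the smooth class, $\mu-2<m^*<\mu^++3$, where $\mu^+\le\min\{2\mu,\ \mu+n_s/(K-1)\}$.*
- *In both classes, $m^*=2$ if $n\ge3$ and $K\ge n+n_s+1$.*

*The same bounds hold when A2 is imposed.*

*Proof.* If $m\le\mu-2$, then $m(K-1)\le n_c-2$ or $mK\le n-2$, so Theorem 2 applies. Theorem 3 gives the upper bounds. In the last case $\mu^+\le1$, and Theorem 2 excludes $m=1$. Neither the perturbations nor the candidates of Theorem 2 alter $p_c,p_s$, so they preserve A2. ∎

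As an illustration, take the dimensions used in the experiments of Kong et al. (2022), where $m=3$ and $n_s=4$. For Office-Home ($K=65$, $n=128$) the inequality of Theorem 3(a) holds. For PACS ($K=7$, $n=64$) the inequality of Theorem 2 holds.

### 4.4 Unbounded Latent Variables

Theorem 3 uses the boundary of the latent space. When there is no boundary, informative labels can replace domains in another way. Let $\Gamma$ be the group generated by the maps $f_u\circ f_v^{-1}$ between sources. For $\gamma\in\Gamma$, call the domain with shift $\gamma\circ f_1$ a *virtual domain*. No data from it are observed.

**Theorem 4.** *Consider unbounded models, and assume:*

- *(Independent components) The true model and the candidates satisfy A2.*
- *(Informative label) $F$ is injective.*
- *(Virtual variability) The family of virtual domains satisfies A3.*

*Then $s$ is identifiable up to a permutation and coordinate-wise maps. If $n_c\ge2$, the target law is identifiable if and only if every smooth $\Gamma$-invariant function on $\mathbb R^{n_s}$ is also invariant under $f_0\circ f_1^{-1}$. For any $n_c$, the model is fully identifiable if all smooth $\Gamma$-invariant functions are constant.*

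**Corollary 2.** *Assume the first two conditions of Theorem 4. Let $t\sim\mathcal N(0,\mathrm{Id})$ and $f_{u,i}(t_i)=\bar s_{u,i}+\sigma_{u,i}t_i$. For every $n_s$ and almost all means and scales, two sources identify the changing components, and three give full identifiability.*

The proofs are in Appendix A.5. If $K\ge2n+2$, then $F+L$ is injective for almost every linear map $L$, by the dimension count recalled at the start of the Appendix.

## 5. Conclusion

In the content–style model with bounded latent variables, the target law becomes identifiable when the number of domain–class pairs is comparable to the latent dimension. The label information is essential, because it ties together the content of observations with different styles.

Our results concern population laws and give neither rates nor an efficient algorithm. We do not know whether $\mu^+$ can be replaced by $\mu$ for smooth mixing, or what the threshold is for unbounded latent variables and few classes.

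## A. Appendix

Write $\kappa=K-1$. The log-odds and the log density of the style in domain $u$ are
$$\eta_u(c,s)=F(c,\varphi_us),\qquad q_u(s)=\log p_s(\varphi_us)+\sum_i\log\varphi'_{u,i}(s_i).$$
A function is *flat* on a set if it vanishes there together with all its derivatives.

We use two properties of the perturbations in Section 3.

- **(F1)** By Hermite interpolation, they can prescribe $DF$ at any $m+1$ distinct points. They can also prescribe the Taylor coefficients of $F$ up to order $2m+1$ at one point.
- **(F2)** They can vary $\varphi''_{u,i}(s_i)$ while fixing $\varphi_{u,i}(s_i)$ and $\varphi'_{u,i}(s_i)$. Among the first derivatives of all $\eta_v,q_v$ at $(c,s)$, this changes only $\partial_iq_u$, and does so by a nonconstant affine function.

We also use parametric transversality (Guillemin and Pollack, 1974, Chapter 2). If a smooth map $\Theta\times V\to\mathbb R^e$ is a submersion at its zeros, then for almost every parameter in $\Theta$, zero is a regular value of the resulting map on $V$. In particular that map has no zeros if $e>\dim V$. We call this the *dimension count*.

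### A.1 Proof of Theorem 1

(a) Choose $B$ with $\mathbb P(c\in B)=1/2$, and let $S=\{s:s_1<1/2\}$. By independence, $(B\times S)\cup(B^c\times S^c)$ has probability $1/2$ in every domain. It is not of the form $B'\times I^{n_s}$.

(b) Number the content coordinates from $0$. Choose a rotation of $\mathbb R^{n_c}$ that sends $e_j$ to $e_{j+1}$ for $0\le j<m$. It equals $O(1)$ for some one-parameter group $O(\tau)$ of rotations. Let $c$ be standard Gaussian, and set
$$p_s(t)\propto\prod_ie^{-\cosh t_i},\qquad f_{u,i}(t_i)=t_i+ui,$$
$$g(c,s)=(O(s_1)c,\,s),\qquad F(c,t)=\beta\langle O(t_1)c,e_0\rangle .$$
A1 and A2 hold. For fixed $s$, the vector in A3 is an invertible linear image of $(e^{ui},e^{-ui})_{i\le n_s}$. These vectors are affinely independent for $u=0,\dots,2n_s$ by the Vandermonde determinant, so A3 holds.

In every domain, $\mathbf x_c=O(s_1)c$ is standard Gaussian and independent of $s$. The log-odds in domain $u$ are $\beta\langle O(-u)\mathbf x_c,e_0\rangle=\beta\langle\mathbf x_c,e_u\rangle$.

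Obtain the second model by composing $g$ with the reflection of coordinate $0$. The source laws and the target law of $\mathbf x$ are unchanged, while the two class probabilities in the target are exchanged. Hence the two target errors of any classifier sum to one. The Bayes error tends to zero as $\beta\to\infty$. ∎

### A.2 Proof of Theorem 2

Assume the first condition. Form a list consisting of the components of $\eta_1,\dots,\eta_m$, together with $q_1-q_0,\dots,q_m-q_0$ if $m\le n_s$, or $s_1,\dots,s_{n_s}$ otherwise. It has at most $n-2$ entries. Let $\eta$ be the first component of $\eta_0$, and let $z^0=(c^0,s^0)$ be the center of the cube.

Generically the points $\varphi_us^0$, $0\le u\le m$, are distinct. By (F1) and (F2), the differentials at $z^0$ of $\eta$ and of the listed functions are then generically independent. Extend the list by linear functions to $r_1,\dots,r_{n-2}$, preserving this independence.

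Let $\psi(z)=L(z-z^0)\prod_iz_i^2(1-z_i)^2$, with $L$ linear and chosen so that $d\psi(z^0)$ completes these differentials to a basis. Let $\omega$ be the latent probability volume form of the target. Define a vector field $X$ by
$$\iota_X\omega=d\psi\wedge dr_1\wedge\dots\wedge dr_{n-2}.$$
The right side is closed and vanishes on the boundary. So the flow $k_\varepsilon$ of $X$ consists of diffeomorphisms of the cube that preserve $\omega$. Wedging with $dr_j$ and with $d\eta$ shows that $Xr_j=0$ and $X\eta(z^0)\ne0$.

Thus $k_\varepsilon$ preserves every latent law and every source log-odds function. Replacing $g$ by $g\circ k_\varepsilon$ therefore gives a candidate. For small $\varepsilon\ne0$ we have $\eta_0(k_\varepsilon z^0)\ne\eta_0(z^0)$, so its target law is wrong.

If $m=1$ and $n\ge3$, start with the list $q_1-q_0$ alone. Put $T(c,s)=(c,f_1\varphi_0s)$, so that $\eta_0=\eta_1\circ T$ and generically $Tz^0\ne z^0$. Multiply $\psi$ by $|z-Tz^0|^2$, so that $k_\varepsilon$ fixes $Tz^0$. Take $\hat g=g\circ k_\varepsilon$, and define $\hat F$ by $\hat\eta_1=\eta_1\circ k_\varepsilon$. This is a candidate, and
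$$\hat\eta_0(z^0)=\eta_1(k_\varepsilon Tz^0)=\eta_0(z^0)\ne\eta_0(k_\varepsilon z^0).$$
Both constructions preserve analyticity. ∎

### A.3 Generic Non-degeneracy

In this section and the next, $u$ and $v$ range over the sources. Put $\ell=m-1$ and $\ell'=\max\{m-2,1\}\le\ell$. Both cases of Theorem 3 imply
$$\ell\kappa\ge n_c,\qquad \ell K\ge n+1,\tag{2}$$
and case (b) says that
$$\ell'\kappa\ge n,\qquad \ell'K\ge n+n_s+1.\tag{3}$$

Fix a content value $c$. Put $G_u=(\eta_u,q_u)\in\mathbb R^K$. For $\xi=(w_c,w_s,j)\in\mathbb R^{n+1}$ define
$$M_u(s)\xi=DG_u(c,s)(w_c,w_s)+je_K .$$
Stacking these maps gives $M(s):\mathbb R^{n+1}\to\mathbb R^m\otimes\mathbb R^K$.

Any corner of $[0,1]^{n_s}$ can be moved to the origin by reflections, which preserve the class of models and perturbations. Statements about the origin below are meant for every corner. Define vectors in $\mathbb R^m$ by
$$\lambda^\alpha=\Big(\prod_i\varphi'_{u,i}(0)^{\alpha_i}\Big)_u\quad(\alpha\in\mathbb N^{n_s}),\qquad \zeta_i=\big(\partial_iq_u(0)\big)_u .$$
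Let $b_i=\partial_{t_i}F(c,0)$. The columns of $M(0)$ belonging to $w_s$ and $j$ are
$$S_i=(\lambda^{e_i}\otimes b_i,\ \zeta_i)\quad(1\le i\le n_s),\qquad S_0=(0,\lambda^0).$$
Finally, let $A_\alpha$ be the Taylor coefficients at $0$ of $A(t)=D_cF(c,t)$, and put $r=\lceil n_c/\kappa\rceil\le\ell$. By (F1) and (F2), once the $\lambda^\alpha$ are fixed, the $b_i$, the $\zeta_i$ and the $A_\alpha$ with $|\alpha|<r$ are free parameters.

**Lemma 1.** *The following hold generically.*

- *(G1) No function $x\mapsto F(0,xe_i)$ is constant on an interval.*
- *(G2) For $u\ne v$, the zeros of $\varphi_{u,i}-\varphi_{v,i}$ in $[0,1]$ are simple. For each $i$, no point of $(0,1)$ is a zero for two different pairs $\{u,v\}$.*
- *(G3) All square minors of the matrix with columns $\lambda^\alpha$ are nonzero, and $\partial_iq_1(0)\ne\partial_iq_2(0)$ for every $i$.*
- *(G4) Every matrix obtained by stacking distinct $A_\alpha$ with $|\alpha|<r$ has maximal rank.*

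*Proof.* A function of one variable is affine on intervals with only countably many different slopes. Varying the linear coefficient therefore gives (G1).

For (G2), the derivatives at the endpoints are free parameters. In the interior, apply parametric transversality to the constant terms of the $P_{u,i}$. Two different pairs give two independent equations in one variable.

Each minor in (G3) is a nonzero polynomial in the $\varphi'_{u,i}(0)$, since different permutations contribute different monomials. There are countably many minors. The remaining claims follow from (F1) and (F2). ∎

At a corner the points $\varphi_us$ coincide, so the content columns of $M$ have rank at most $\kappa$. We resolve this degeneration by rescaling them.

Suppose $n_c\ge1$, and consider a sequence $s\to0$ with positive coordinates. Pass to a subsequence on which all ratios of the monomials $s^\alpha$, $|\alpha|<r$, converge in $[0,\infty]$. Order these monomials by decreasing order of magnitude, and let $s^{\alpha_*}$ be the $r$-th. Put
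$$B=\{\alpha:s^\alpha/s^{\alpha_*}\to\infty\},\qquad B'=\{\alpha:s^\alpha/s^{\alpha_*}\not\to0\}.$$
The powers $0,\dots,r-1$ of the largest coordinate show that $s^{\alpha_*}\gtrsim|s|^{r-1}$. Hence $B'$ contains only multi-indices of degree less than $r$. Both sets are downward closed, and $|B|<r\le|B'|$.

For $\alpha\in B'\setminus B$, the limits of $s^{\alpha-\alpha_*}$ equal $\theta^{\alpha-\alpha_*}$ for a single $\theta\in(0,\infty)^{n_s}$. This follows by taking logarithms, because the image of a linear map is closed. Put $\mathcal N_B=\bigcap_{\alpha\in B}\ker A_\alpha$. By (G4) it has dimension $n_c-|B|\kappa$.

**Lemma 2.** *Along this subsequence, let $\tilde M$ be matrices whose content part is $w_c\mapsto(\tilde A(\varphi_us)w_c,0)_u$, where $\tilde A\to A$ in $C^r$, and whose other columns tend to $S_0,\dots,S_{n_s}$. There are invertible matrices $R=O(|s|^{-m})$ such that $\tilde MR$ tends to a matrix $M_\infty$ with columns*

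1. *$\lambda^\alpha\otimes e_k$, for $\alpha\in B$ and $k\le\kappa$;*
2. *$\sum_{\alpha\in B'\setminus B}\theta^\alpha\lambda^\alpha\otimes A_\alpha w$, for $w$ in a basis of $\mathcal N_B$;*
3. *$S_0,\dots,S_{n_s}$.*

*If $n_c=0$, only the third type occurs, and we put $B=B'=\emptyset$.*

*Proof.* We have $\tilde A(\varphi_us)=\sum_{|\alpha|<r}\tilde A_\alpha(\varphi_us)^\alpha+O(|s|^r)$ and $(\varphi_us)^\alpha/s^\alpha\to\lambda^\alpha_u$.

Since $(A_\alpha)_{\alpha\in B}$ is surjective, we can choose bases of $\mathbb R^{n_c}$, converging to a basis, that consist of two kinds of vectors. For $\alpha\in B$ and $k\le\kappa$, one vector satisfies $\tilde A_\alpha w=e_k$ and $\tilde A_{\alpha'}w=0$ for the other $\alpha'\in B$. The remaining vectors lie in $\bigcap_{\alpha\in B}\ker\tilde A_\alpha$.

Multiply the first kind by $s^{-\alpha}$ and the second by $\theta^{\alpha_*}s^{-\alpha_*}$. The expansion gives the stated limits, and these factors are $O(|s|^{1-r})$. ∎

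**Lemma 3.** *Generically:*

*(a) Assume (2). Let $B'=\{0,e_1,\dots,(r-1)e_1\}$ and $B=B'\setminus\{(r-1)e_1\}$. For every $\alpha$ that is not of the form $je_i$ with $0\le j<m$, the columns of $M_\infty$ are independent modulo $\lambda^\alpha\otimes\mathbb R^K$.*

*(b) Assume (3). For all $B,B',\theta$ and $v$, the columns of $M_\infty$ are independent modulo $e_v\otimes\mathbb R^K$.*

*Proof.* Let $E$ be the quotient of $\mathbb R^m$ by $\lambda^\alpha$ in (a), and by $e_v$ in (b). We work in $(E\otimes\mathbb R^\kappa)\oplus E$. By (G3), any $\ell$ of the vectors $\lambda^{\alpha'}$ are independent in $E$, provided $\alpha'\ne\alpha$ in (a).

We use the following *cyclic assignment*. Consider at most $d\kappa$ multi-indices $\alpha_j$, none repeated more than $\kappa$ times. Suppose that any $d$ or fewer distinct ones give independent vectors $\lambda^{\alpha_j}$ in some quotient of $E$. List equal indices consecutively, and assign the basis vectors $e_{k(j)}$ of $\mathbb R^\kappa$ cyclically. Each basis vector is then paired with at most $d$ indices, all distinct. Hence the tensors $\lambda^{\alpha_j}\otimes e_{k(j)}$ are independent.

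(a) Here $\theta$ only rescales columns. With $(A_{\alpha'})_{\alpha'\in B}$ fixed, dependence is an algebraic condition on the $b_i$, the $\zeta_i$ and $A_{(r-1)e_1}$. So it suffices to find one choice that gives independence.

For $i\le\min\{n_s,\ell-1\}$, take $b_i=0$ and choose the $\zeta_i$ independent together with $\lambda^0$. For the other $i$, take $\zeta_i=0$. The remaining columns have the form $\lambda^{\alpha'}\otimes b$. By (2) their number is $n-\min\{n_s,\ell-1\}\le\ell\kappa$.

No index occurs among them more than $\kappa$ times. Indeed, $e_1\in B'$ forces $\ell\ge r\ge2$, in which case $S_1$ has already been handled. The cyclic assignment, with the columns of type 1 listed first, completes the choice. There are only countably many $\alpha$.

(b) For a finite downward closed set $D$, put $W_D=\operatorname{span}\{\lambda^{\alpha'}:\alpha'\in D\}\otimes\mathbb R^\kappa$. We claim that, for generic $b_i$ and $\zeta_i$,
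$$\dim\big(W_D+\operatorname{span}\{S_0,\dots,S_{n_s}\}\big)=\min\{\dim W_D+n_s+1,\ \ell K\}.\tag{4}$$
Again one choice suffices. If $|D|\ge\ell$, then $W_D=E\otimes\mathbb R^\kappa$ and we only need to choose the $\zeta_i$. Otherwise at most $\ell-1$ indices $i$ have $e_i\in D$. Handle $\min\{n_s,\ell-1\}$ indices, including these, through $\zeta_i$ as in (a). For up to $(\ell-|D|)\kappa$ of the others, use the cyclic assignment in $E/\operatorname{span}\{\lambda^{\alpha'}:\alpha'\in D\}$. This proves (4).

Taking $D=B$ shows that the columns of types 1 and 3 are independent. This finishes the proof if $n_c=0$. Otherwise let $\Sigma$ be their span, and distinguish two cases.

*Case 1: $|B'|\le\ell$ and the $S_i$ are independent modulo $W_{B'}$.* A relation among the columns then involves only types 1 and 2. Its type 2 part is given by some $w\in\mathcal N_B$. The $\lambda^{\alpha'}$ with $\alpha'\in B'$ are independent, so $A_{\alpha'}w=0$ for all $\alpha'\in B'$. Since $|B'|\kappa\ge n_c$, (G4) gives $w=0$. The relation is therefore trivial, for every $\theta$.

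*Case 2: otherwise.* Either $\dim W_{B'}=\ell\kappa$, or the minimum in (4) for $D=B'$ equals $\ell K$. In both situations (3) and (4) give $\dim(W_{B'}+\Sigma)\ge n+n_s+1$. Hence $Q=(W_{B'}+\Sigma)/\Sigma$ satisfies
$$\dim Q\ge n-|B|\kappa=\dim\mathcal N_B+n_s .$$
Dependence means that the expression of type 2 vanishes in $Q$ for some $\theta$ and some unit vector $w\in\mathcal N_B$. These pairs form a manifold of dimension $n_s+\dim\mathcal N_B-1$. For each pair, the expression is a linear function of $(A_{\alpha'})_{\alpha'\in B'\setminus B}$ that maps onto $Q$. The dimension count excludes dependence. There are finitely many choices of $B,B',v$. ∎

**Lemma 4.** *Assume (3), and let $d(s)$ be the distance from $s$ to the nearest corner. Generically there is a constant $C$ such that, for all $s$, $v$ and $\xi$,*
$$|M_v(s)\xi|+d(s)^m|\xi|\le C\max_{u\ne v}|M_u(s)\xi| .\tag{5}$$

*Proof.* We first show that $(M_u(s))_{u\ne v}$ is injective when $s$ is not a corner. By (G2), at most one pair of the points $\varphi_us$ coincide. So there is a set $U$ of $\ell'$ sources, not containing $v$, whose points are distinct.

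For each such $U$ and each open face of the cube, consider the equations $M_u(s)\xi=0$, $u\in U$, for unit vectors $\xi$ and those $s$ at which the points are distinct.

- If $w_s=0$, then $j=0$. There remain $\ell'\kappa\ge n$ equations in $(s,w_c)$, which ranges over a manifold of dimension at most $n-1$. They are submersive in the parameters by (F1).
- If $w_s\ne0$, there are $\ell'K\ge n+n_s+1$ equations on a manifold of dimension at most $n+n_s$. They are submersive by (F1) and (F2).

The dimension count excludes both. Hence (5) holds on every compact set that avoids the corners.

If no constant worked globally, the required constant would diverge along a sequence tending to a corner, for some fixed $v$. By continuity we may take this sequence in the interior. Lemmas 2 and 3(b) give a subsequence on which $MR$ converges and its blocks $u\ne v$ have an injective limit. Writing $\xi=R\xi'$, we obtain
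$$|\xi'|\lesssim\max_{u\ne v}|M_u\xi|,\qquad |M_v\xi|\lesssim|\xi'|,\qquad|\xi|\lesssim|s|^{-m}|\xi'| .$$
This is a contradiction. ∎

### A.4 Proof of Theorem 3

Generically, the applicable lemmas of Appendix A.3 hold simultaneously for all rational $c$. None of them involves $f_0$. Fix such a model and a candidate, and put $h=\hat g^{-1}\circ g$.

Steps 1 and 2 reduce the problem to one functional equation. Steps 3 and 4 solve it to infinite order at $s=0$. Step 5 extends the conclusion to all $s$ in the smooth case. Step 6 treats the target.

**Step 1: aligning the shifts.** The differential of $h$ maps tangent cones of the cube onto tangent cones. So $h$ permutes the faces, preserving dimension and incidence. After permuting and reflecting the candidate's coordinates, $h$ maps every face onto itself. On the candidate's invariant coordinates put $\hat\varphi_{u,i}=\mathrm{id}$.

Let $i$ be a changing coordinate of the true model. Let $h_i,F_i,\hat F_i$ be the restrictions of $h,F,\hat F$ to the edge through the origin in direction $i$. Equality of the source label probabilities gives
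$$F_i=\hat F_i\circ H_{u,i},\qquad H_{u,i}=\hat\varphi_{u,i}\circ h_i\circ\varphi_{u,i}^{-1}.$$
Thus $F_i$ is invariant under the increasing homeomorphism $H_{v,i}^{-1}\circ H_{u,i}$ of $[0,1]$. On a maximal interval without fixed points, all forward orbits converge to the same endpoint, so $F_i$ would be constant there. By (G1) there is no such interval. Hence $H_{u,i}=H_i$ does not depend on $u$.

Since $\varphi_{1,i}\ne\varphi_{2,i}$, coordinate $i$ also changes in the candidate. The candidate has at most $n_s$ changing coordinates, so the two partitions agree.

Write $h(c,0)=(h_c(c),0)$. Reparametrize $\hat c$, $\hat s_i$ and $\hat t_i$ by $h_c^{-1}$, $h_i^{-1}$ and $H_i^{-1}$. This changes none of the candidate's laws of $(\mathbf x,\mathbf y)$. Now $\hat\varphi_u=\varphi_u$ for all sources. The map $k=h^{-1}=(k_c,k_s)$ preserves faces and fixes all points $(c,0)$ and $(0,xe_i)$. In case (a) it is analytic. We will show that $k=\mathrm{id}$.

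**Step 2: the functional equation.** Equality of the source log-odds and densities reads
$$G_u(k(z))-G_u(z)+J(z)e_K=\delta(c,\varphi_us),\tag{6}$$
where
$$\delta=\Big(\hat F-F,\ \log\frac{\hat p_s}{p_s}-C_0\Big),\qquad J=\log|\det Dk|+\log\frac{p_c(k_c)}{\hat p_c(c)}-C_0 .$$
The last component $\delta_K$ does not depend on $c$. Choose $C_0$ so that $\delta_K(0)=0$. Then $J(c,0)=0$.

Fix a rational $c$, drop it from the arguments of $\delta$, and put
$$\xi(s)=(w_c,w_s,J)=\big(k(c,s)-(c,s),\ J(c,s)\big).$$
Thus $\xi(0)=0$. Equation (6) becomes
$$\tilde M_u(s)\,\xi(s)=\delta(\varphi_us).\tag{7}$$
Here $\tilde M_u$ is obtained from $M_u$ by replacing its content and style parts with
$$\int_0^1D_cG_u(c+\tau w_c,s)\,d\tau\quad\text{and}\quad\int_0^1D_sG_u(c+w_c,s+\tau w_s)\,d\tau .$$
The matrix $\tilde M$ is smooth, and $\tilde M-M=O(|\xi|)$. As $s\to0$ it satisfies the hypotheses of Lemma 2, with $\tilde A(t)=\int_0^1D_cF(c+\tau w_c,t)\,d\tau$.

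**Step 3: the Taylor coefficients $\delta_{je_i}$ at $0$ vanish for $j<m$.** Since $k$ preserves faces, $k_s(c,xe_i)=\chi_c(x)e_i$ for some function $\chi_c$. Put $\rho(x)=(q_1-q_2)(xe_i)$. Subtracting the last components of (6) for $u=1,2$ gives
$$\rho(\chi_c(x))-\rho(x)=\delta_K(\varphi_{1,i}(x)e_i)-\delta_K(\varphi_{2,i}(x)e_i).$$
The right side does not depend on $c$, and the left side vanishes for $c=0$. So both vanish identically.

By (G3), $\rho'(0)\ne0$, and hence $\chi_c(x)=x$ for small $x$. The positive numbers $\varphi'_{1,i}(0)$ and $\varphi'_{2,i}(0)$ differ, so $\delta_K$ cannot have a lowest nonzero Taylor term along this edge.

For small $x>0$, the other components of (6) now say that
$$\tau\mapsto F(k_c(c,xe_i),\tau e_i)-\hat F(c,\tau e_i)$$
vanishes at the $m$ distinct points $\varphi_{u,i}(x)$. Apply Rolle's theorem to each component and let $x\to0$. All derivatives of order less than $m$ of $(F-\hat F)(c,\tau e_i)$ then vanish at $\tau=0$.

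**Step 4: $\xi$ is flat at $0$.** Choose rationally independent exponents $N_1=1$ and $N_2,\dots,N_{n_s}>m$. Let $s\to0$ along the curve $s_i=\tau^{N_i}$. On this curve different monomials have different orders, and $B,B'$ are the sets in Lemma 3(a). By Lemmas 2 and 3(a), $\tilde MR\to M_\infty$ along a sequence, and $M_\infty$ is injective.

Suppose the Taylor series of $\delta$ is nonzero, and let $\delta_\alpha t^\alpha$ be its term of lowest order along the curve. Then
$$\big(\delta(\varphi_us)\big)_u=s^\alpha\big(\lambda^\alpha\otimes\delta_\alpha+o(1)\big).$$
By (7), $s^{-\alpha}R^{-1}\xi$ converges to a vector $\xi'$ with $M_\infty\xi'=\lambda^\alpha\otimes\delta_\alpha$. By Step 3, Lemma 3(a) applies to this $\alpha$. It gives $\xi'=0$, so $\delta_\alpha=0$, a contradiction.

Thus $\delta$ is flat at $0$. Along the sequence, $|\xi|\lesssim|s|^{-m}\max_u|\delta(\varphi_us)|$ decays faster than any power of $\tau$. Since different monomials have different orders, $\xi$ is flat at $0$.

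In case (a), analyticity now gives $k(c,s)=(c,s)$ for all $s$, and we go to Step 6.

**Step 5: propagation in case (b).** Let $Y_j=[0,1]^j\times\{0\}^{n_s-j}$. We prove by induction that $\xi$ is flat on $Y_j$. Step 4 is the case $j=0$, and the case $j=n_s$ says that $\xi\equiv0$.

Suppose $\xi$ is flat on $Y_{j-1}$ but not on $Y_j$. Write $s=(x,s')$ with $x\in[0,1]^j$, and expand $\xi$ and $\delta$ in the last $n_s-j$ variables. Choose $\beta$ of least degree such that the coefficient $\xi_\beta(x)$ is not identically zero. By (7), $\delta$ has no terms of lower degree, and
$$\tilde M_u(x,0)\,\xi_\beta(x)=\lambda_u^\beta\,\delta_\beta(\varphi_ux).\tag{8}$$

Let $a\in[0,1)$ be maximal such that $\xi_\beta=0$ on $\{x_j\le a\}$. Then $\xi_\beta$ is flat on $\{x_j=a\}$. This follows from the induction hypothesis if $a=0$, and from smoothness otherwise.

The function $\xi(x,0)$ is either zero or equal to $\xi_\beta(x)$. Hence $(\tilde M-M)(x,0)=o((x_j-a)^m)$ uniformly as $x_j\downarrow a$. On a thin slab $a<x_j\le a+\varepsilon$ we also have $d(x,0)\ge x_j-a$. The difference $\tilde M-M$ can therefore be absorbed in (5). Together with (8), this gives on the slab, for every $v$,
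$$|\delta_\beta(\varphi_vx)|+(x_j-a)^m|\xi_\beta(x)|\le C'\max_{u\ne v}|\delta_\beta(\varphi_ux)| .\tag{9}$$

Choose $v$ to maximize $(\varphi_{v,j}(a),\varphi'_{v,j}(a))$ lexicographically, and put $a'=\varphi_{v,j}(a)$. By (G2), after shrinking the slab, there is $\vartheta\in(0,1)$ such that
$$\varphi_{u,j}(x_j)-a'\le\vartheta\,\big(\varphi_{v,j}(x_j)-a'\big)\qquad(u\ne v).\tag{10}$$
By (8) with $u=v$, the function $\delta_\beta$ vanishes on $\{t_j\le a'\}$ and is flat on $\{t_j=a'\}$. So
$$\Delta(\tau)=\sup\{|\delta_\beta(t)|:t_j\le a'+\tau\}$$
decays faster than any power of $\tau$ as $\tau\downarrow0$.

By (9) and (10), $\Delta(\tau)\le C'\Delta(\vartheta\tau)$ for small $\tau$. Iterating gives
$$\Delta(\tau)\le (C')^{L}\Delta(\vartheta^L\tau)\longrightarrow0\qquad(L\to\infty).$$
Hence $\Delta(\tau)=0$ for some $\tau>0$. Now (9) shows that $\xi_\beta$ vanishes on a slab beyond $a$. This contradicts the maximality of $a$ and completes the induction.

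**Step 6: the target.** We have $k(c,s)=(c,s)$ for all rational $c$ and all $s$, so $k=\mathrm{id}$ by continuity. Thus $\hat g=g$. Matching the first source gives $\hat F=F$, $\hat p_c=p_c$ and $\hat p_s=p_s$.

The increasing maps $f_{0,i}$ and $\hat f_{0,i}$ both carry the $i$-th marginal of $p_s$ to the target law of $s_i$. The distribution functions are continuous and strictly increasing, so the two maps are equal. The target joint laws therefore agree. Undoing the reparametrizations of Step 1 gives $\hat c=h_c(c)$ and $\hat s_{\pi(i)}=h_i(s_i)$. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

**Step 1: virtual domains are matched.** Extend all shifts by the identity on the content, and put $h=\hat g^{-1}\circ g$. By A2, we may declare extra candidate coordinates to be changing, so that the block dimensions agree.

Equality of the source label probabilities gives $F=\hat F\circ H_u$, where $H_u=\hat f_u^{-1}\circ h\circ f_u$. Since $F$ is injective and $H_u$ is bijective, $\hat F$ is injective. Hence $H_u=H$ for all sources, and
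$$h\circ(f_u\circ f_v^{-1})=(\hat f_u\circ\hat f_v^{-1})\circ h .$$
For each $\gamma\in\Gamma$, the map $\hat\gamma=h\circ\gamma\circ h^{-1}$ is therefore a coordinate-wise increasing shift of the candidate's style. The shifts $\gamma\circ f_1$ and $\hat\gamma\circ\hat f_1$ produce the same law of $\mathbf x$. Theorem 1 of Kong et al. (2022), recalled in Section 4.1, applies to these virtual domains and identifies the changing components.

**Step 2: the criterion.** After coordinate-wise reparametrization of $\hat s$ and $\hat t$, we have $h(c,s)=(R_s(c),s)$ and $\hat f_u=f_u$ for all sources. Then $\hat p_s=p_s$, and $\hat f_0=f_0$ as in Step 6 above.

Since $H(c,t)=(R_{f_ut}(c),t)$ for every source $u$, the function $s\mapsto R_s(c)$ is $\Gamma$-invariant for each $c$. At the observation $g(c,f_0t)$, the candidate's target log-odds are $\hat F(R_{f_0t}(c),t)$. The true ones are $F(c,t)=\hat F(R_{f_1t}(c),t)$. By injectivity, the target laws agree exactly when
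$$R_{f_0t}=R_{f_1t}\quad\text{for all }t.\tag{11}$$
This proves that the invariance condition is sufficient. If all invariant functions are constant, $R_s$ does not depend on $s$, which gives full identifiability.

Conversely, let $n_c\ge2$, and let $\psi$ be smooth and $\Gamma$-invariant with $\psi(f_0t)\ne\psi(f_1t)$ for some $t$. Reparametrize the content to be standard Gaussian. Let $R_s$ rotate its first two coordinates by the angle $\varepsilon\psi(s)$, and define $h$ and $H$ as above. Then $\hat g=g\circ h^{-1}$ and $\hat F=F\circ H^{-1}$, with the true latent laws and shifts, form a candidate. It violates (11) for small $\varepsilon\ne0$. This proves Theorem 4. ∎

**Step 3: Gaussian styles.** For almost all parameters, $T=f_2\circ f_1^{-1}$ has the form $T_i(s_i)=o_i+a_i(s_i-o_i)$, where $o_i\ne\bar s_{1,i}$, the $a_i$ are transcendental, and the numbers $1,a_i,a_i^2$ $(i\le n_s)$ are distinct. In the virtual domain $T^k\circ f_1$, the log density of $s_i$ is
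$$-\frac{\big(a_i^{-k}(s_i-o_i)-(\bar s_{1,i}-o_i)\big)^2}{2\sigma_{1,i}^2}+\text{const}.$$
The vector in A3 is thus an invertible linear image of $(a_i^{-k},a_i^{-2k})_i$. For $k=0,\dots,2n_s$ these vectors are affinely independent by the Vandermonde determinant. So two sources give virtual variability.

With a third source, the commutator of $T$ and $f_3\circ f_1^{-1}$ is a translation by a vector $\tau$, whose entries are nonzero for almost all parameters. Conjugating by powers of $T$ shows that $\Gamma$ contains the translations by $(a_i^k\tau_i)_i$ for all $k\ge0$.

Suppose these do not generate a dense subgroup of $\mathbb R^{n_s}$. Then there is $y\ne0$ with $\sum_iy_i\tau_ia_i^k\in\mathbb Z$ for all $k\ge0$. This integer sequence satisfies a nontrivial real linear recurrence, and hence a rational one. Let $P$ be the polynomial of the rational recurrence. Then $\sum_iy_i\tau_iP(a_i)a_i^k=0$ for all $k$, so $P(a_i)=0$ whenever $y_i\ne0$. This contradicts transcendence.

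The translations are therefore dense, and every continuous $\Gamma$-invariant function is constant. Theorem 4 gives full identifiability. ∎
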